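# On the Fine-Grained Complexity of Polytree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network describes a joint distribution by a directed acyclic graph on its variables. In Polytree Learning, one searches for a highest-scoring network without undirected cycles. If only $d$ variables can receive parents and each has at most $\delta$ potential parent sets, then exhaustive search inspects up to $\delta^d$ networks. We ask for the best possible constant $c$ in a running time $\delta^{cd}\cdot|I|^{O(1)}$, where $|I|$ is the instance size. We show that it is exactly the best constant $\kappa$ for which $k$-cliques in $\nu$-vertex graphs can be detected in roughly $\nu^{\kappa k}$ time. This holds under a mild bound on the bit length of the scores, and for arbitrary scores up to a factor $2^{O(d)}$. Under the same bound, we obtain a deterministic $\delta^{0.751d}\cdot|I|^{O(1)}$-time algorithm and an algorithm that is subexponential in the total number of potential parent sets. Finally, we show that every minor-closed skeleton constraint of bounded treewidth either is fixed-parameter tractable for $d$ or has the same exponent $\kappa$ relative to exhaustive search.

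## 1 Introduction

Bayesian networks are a standard model for dependencies among random variables. In score-based structure learning, each variable $v$ has a function $f_v$ that rates its possible parent sets, and the goal is a directed acyclic graph (DAG) of maximum total score. Since inference in general networks is intractable, one often restricts the shape of the DAG. A classic choice are *polytrees*, the DAGs without undirected cycles. They allow efficient inference [Pearl, 1988], but finding the best one is NP-hard [Dasgupta, 1999].

Grüttemeier, Komusiewicz, and Morawietz [2021] proposed to parameterize this problem by the number $d$ of *dependent* variables, those with a nonempty parent set of positive score. They observed that trying all combinations of potential parent sets takes $\delta^d\cdot|I|^{O(1)}$ time. They also proved W[1]-hardness for $d$ by encoding Independent Set.

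Their reduction uses only conflicts between two parent sets, whereas acyclicity is a global condition. A cycle may run through all $d$ chosen parent sets. Even three parent sets that pairwise share one variable are compatible only if this is always the same variable. This suggests a question that appears not to have been asked:

*Is Polytree Learning with few dependent variables harder than avoiding pairwise conflicts? That is, what is the true exponent in $\delta^d$?*

**Related Work.** For $n$ variables, Polytree Learning can be solved in $3^n\cdot|I|^{O(1)}$ time, and in $2^{\omega dp}\cdot|I|^{O(1)}$ time if parent sets have size at most $p$ [Grüttemeier et al., 2021]. Here $\omega$ is the matrix multiplication exponent. Harviainen et al. [2026] improve the base 3 to $2+\varepsilon$ for constant $p$. Other parameters include the distance to a branching [Gaspers et al., 2015] and measures of the superstructure [Ganian and Korchemna, 2021]. Further skeleton constraints are studied by Grüttemeier and Komusiewicz [2020]. For unrestricted parent set size, we know of no improvement on $\delta^d$.

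The known lower bound of $\delta^{\Omega(d)}$ was stated under the Exponential Time Hypothesis, which has since been refuted (see [OpenAI, 2026b] and the account in [Fischer, 2026]). Whether $k$-Clique can be solved in $\nu^{o(k)}$ time remains open. Its classic upper bound is about $\nu^{\omega k/3}$ [Nešetřil and Poljak, 1985], and $\omega\le 9/4$ [OpenAI, 2026a]. Hajiaghayi and Mittal [2026] recently gave a subexponential algorithm for Weighted Feedback Vertex Set, which we use in Section 4.

**Our Results.** We show that the exponent of Polytree Learning equals the exponent $\kappa$ of Clique. In Section 3, we reduce Polytree Learning to Clique and obtain a randomized algorithm with running time $2^{O(d)}\cdot\delta^{(\kappa+\varepsilon)d}\cdot|I|^{O(1)}$ for arbitrary scores. The reduction of Grüttemeier et al. shows that $\kappa$ cannot be lowered. Hence, every improvement of the exponent for one problem carries over to the other.

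The factor $2^{O(d)}$ makes this algorithm useless for small $\delta$. In Section 4, we therefore give an algorithm that is subexponential in the total number $m\le d\delta$ of potential parent sets, however large these sets are. It requires scores of at most $m^{0.99}$ bits. For such scores, the two algorithms together need $\delta^{(\kappa+\varepsilon)d}\cdot|I|^{O(1)}$ time for all $\delta$. For longer scores we cannot remove the factor $2^{O(d)}$, but we still achieve $\delta^{cd}\cdot|I|^{O(1)}$ time for an absolute constant $c<1$.

In Section 5, we replace forests by any proper minor-closed class of skeletons. Learning is fixed-parameter tractable for $d$ if the class excludes a star forest, and W[1]-hard otherwise. In every hard case of bounded treewidth, the exponent relative to exhaustive search is again exactly $\kappa$.

## 2 Preliminaries

**Notation.** For a directed graph $(N,A)$, we write $P^A_v$ for the set of parents of $v$. The *skeleton* arises by forgetting the arc directions. A *polytree* is a DAG with a forest as its skeleton. In multigraphs, two parallel edges form a cycle. A *star forest* is a disjoint union of stars. We use $\nu$ for the number of vertices of an auxiliary graph.

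**Problem Definition.** We consider the following problem.

> **Polytree Learning**
> **Input:** A set $N$ of $n$ vertices, functions $f_v:2^{N\setminus\{v\}}\to\mathbb N_0$ with $f_v(\emptyset)=0$ for $v\in N$, and $t\in\mathbb N_0$.
> **Question:** Does some polytree $(N,A)$ satisfy $\sum_v f_v(P^A_v)\ge t$?

**Solution Structure and Input Representation.** The input lists the nonzero scores in binary. The family $\mathcal P(v)$ of *potential parent sets* of $v$ consists of $\emptyset$ and all $P$ with $f_v(P)>0$. Other parent sets are never needed. A vertex is *dependent* if $\delta_v:=|\mathcal P(v)|\ge2$. Let $H$ be the set of dependent vertices, which we assume to be nonempty, and let
$$d:=|H|,\qquad \delta:=\max_{v\in H}\delta_v,\qquad m:=\sum_{v\in H}\delta_v,\qquad \Delta:=\prod_{v\in H}\delta_v\le\delta^d .$$
Thus, $\Delta$ is the size of the search space. The scores are *short* if all of them are smaller than $2^{m^{0.99}}$.

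We restate the problem in terms of set families. Create a new element $v'$ for each $v\in H$, and call the elements of $X:=N\cup\{v'\mid v\in H\}$ *points*. For $v\in H$ and $P\in\mathcal P(v)$, the set $P\cup\{v,v'\}$ is a *candidate* with *head* $v$ and score $f_v(P)$. Let $\mathcal E$ be the family of all $m$ candidates. For $S\subseteq\mathcal E$, let $B(S)$ be the bipartite graph on $S\cup X$ that joins each candidate to its points. We call $S$ *acyclic* if $B(S)$ is a forest.

**Lemma 2.1.** *The maximum score of a polytree equals the maximum total score of an acyclic family. It is attained by a family with exactly one candidate for each head.*

*Proof.* Two candidates with head $v$ form a cycle with $v$ and $v'$, so an acyclic family has distinct heads. If a head $v$ is missing, adding the candidate $\{v,v'\}$ changes neither acyclicity nor the score. Now let $S$ contain one candidate per head. In $B(S)$, delete the leaves $v'$ and contract the edge between each candidate and its head. This neither creates nor destroys cycles. The result is the underlying multigraph of the network described by $S$, which is a forest exactly if that network is a polytree. ∎

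**Parameterized and Fine-Grained Complexity.** A problem is *fixed-parameter tractable* for $d$ if it can be solved in $g(d)\cdot|I|^{O(1)}$ time. Here and below, $g$ denotes a computable function. Unless we call an algorithm deterministic, it may err with probability $1/3$. We tacitly reduce the error of subroutines by repetition, at polynomial cost. Constants in $O$-notation may depend on $\varepsilon$ and on a fixed clique size $k$. The *clique exponent* is
$$\kappa:=\inf\{a/k \mid k\ge3,\ a\ge 2,\ k\text{-Clique can be solved in }O(\nu^a)\text{ time}\}.$$
We have $0\le\kappa\le\omega/3\le3/4$.

## 3 Dependent Vertices and Cliques

We reduce Polytree Learning to $k$-Clique for a fixed $k$. The idea is to cut the unknown solution into $k$ balanced parts that meet in a constant number of places. Once we know how each part connects these places, acyclicity becomes a pairwise condition on the parts.

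Listing partial solutions as the vertices of a clique instance goes back to Nešetřil and Poljak [1985] and Williams [2005]. Small separators of an unknown solution tree have been used for Steiner trees [Fuchs et al., 2007] and, in the form of a vertex ordering, for polytrees [Harviainen et al., 2026].

### 3.1 A Reduction to Clique

We need two standard tools.

**Lemma 3.1.** *Let $G$ be a graph of treewidth at most $w$ with nonnegative vertex weights of total $\Lambda$, and let $k,r\ge1$ be integers. Then $V(G)$ has a partition into possibly empty sets $Z,V_1,\dots,V_k$ such that $|Z|\le r(w+1)$, no edge joins two different sets $V_i$, and each $V_i$ has weight at most $(1/k+1/r)\Lambda$.*

*Proof.* Root a tree decomposition of width at most $w$. While the remaining weight exceeds $\Lambda/r$, take a deepest node such that the remaining vertices in the bags of its subtree weigh more than $\Lambda/r$. Add its bag to $Z$ and remove all vertices in the bags of the subtree. There are at most $r$ rounds, and every component of $G-Z$ weighs at most $\Lambda/r$. Add these components one at a time to the currently lightest set $V_i$. ∎

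The second tool removes vertex weights. Abboud et al. [2014, Theorem 1.5] consider the problem of detecting a $k$-clique with a prescribed total vertex weight, where the weights and the target are integers in $[0,\nu^{2k}]$. They reduce it to $\nu^{o(1)}$ instances of $k$-Clique with $k\nu$ vertices. They also point out the scaling and hashing steps that we spell out next.

**Lemma 3.2.** *Suppose that $k$-Clique can be solved in $O(\nu^a)$ time, where $k\ge3$ and $a\ge2$. Given a graph with vertex weights $w(u)$ and a threshold $t$, all integers in $[0,2^b)$, one can decide in $\nu^{a+o(1)}\cdot b^{O(1)}$ time whether some $k$-clique has weight at least $t$.*

*Proof.* For a $k$-clique $K$, let $s_j:=\sum_{u\in K}\lfloor w(u)/2^j\rfloor-\lfloor t/2^j\rfloor$. Then $s_b=0$ and $2s_{j+1}-1\le s_j\le 2s_{j+1}+k$. Hence, $s_j\ge1$ implies $s_0\ge1$. Conversely, if $s_0\ge 1$, then the largest $j$ with $s_j\ge1$ satisfies $s_j\le k$. So $K$ has weight at least $t$ if and only if it satisfies one of the $bk+1$ equations $s_0=0$ and $s_j=i$, where $0\le j<b$ and $1\le i\le k$.

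Add isolated vertices until $\nu\ge b^2$ and $\nu$ exceeds a sufficiently large constant. Test the equations modulo a random prime $q\in[\nu^{k+2},2\nu^{k+2}]$. A violated equation holds modulo $O(b)$ primes. Over all cliques and equations, only $O(\nu^{k+1})$ of the $\Omega(\nu^{k+2}/\log\nu)$ available primes cause an error. After reducing the weights modulo $q$, each congruence amounts to $k$ exact-weight questions with numbers below $kq\le\nu^{2k}$. We answer them using the result of Abboud et al. ∎

**Theorem 3.3.** *Suppose that $k$-Clique can be solved in $O(\nu^a)$ time, where $k\ge3$ and $a\ge2$. Then, for every $\varepsilon>0$, Polytree Learning can be solved in $k^d\cdot\Delta^{a/k+\varepsilon}\cdot|I|^{O(1)}$ time.*

*Proof.* Fix an integer $r$ with $(a+1/r)(1/k+1/r)\le a/k+\varepsilon$, and let $M:=\Delta^{1/k+1/r}$.

Consider a set $Z\subseteq\mathcal E\cup X$ with $|Z|\le2r$ such that $S_0:=Z\cap\mathcal E$ is acyclic. Let $T$ consist of the points in $Z$ and the points of the candidates in $S_0$. The components of the subgraph of $B(S_0)$ induced by $S_0\cup T$ are called *terminals*. There are at most $2r$ terminals, and each is a tree.

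For $S'\subseteq\mathcal E\setminus S_0$, obtain the multigraph $B_Z(S')$ from $B(S_0\cup S')$ by deleting the isolated points outside $T$ and contracting each terminal to one node. Then $S_0\cup S'$ is acyclic if and only if $B_Z(S')$ is a forest. Let $\pi(S')$ be the partition of the terminals given by the components of $B_Z(S')$.

For partitions $\pi_1,\dots,\pi_k$ of the terminals, define a bipartite graph $\Gamma$. It has a node for every terminal and, for each $i$, a node for every class of $\pi_i$. Each class is adjacent to its members. The partitions are *compatible* if $\Gamma$ is a forest.

**Claim 1.** *Let $S_1,\dots,S_k\subseteq\mathcal E\setminus S_0$ be disjoint families such that no point outside $T$ occurs in two of them and every $B_Z(S_i)$ is a forest. Then $S_0\cup\dots\cup S_k$ is acyclic if and only if $\pi(S_1),\dots,\pi(S_k)$ are compatible.*

*Proof.* The multigraph $F:=B_Z(S_1\cup\dots\cup S_k)$ is the union of the forests $B_Z(S_i)$, which share only terminals. Their components without terminals are tree components of $F$, and we discard them. A component with terminal set $\beta$ and $s$ further nodes has $s+|\beta|-1$ edges. If there are $\ell$ terminals, summing over all components of all $k$ forests gives
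$$|E(F)|-|V(F)|=\sum_\beta(|\beta|-1)-\ell=|E(\Gamma)|-|V(\Gamma)|.$$
Moreover, $F$ and $\Gamma$ have equally many components. Thus, one is a forest if and only if the other is. ◇

*Algorithm.* We enumerate

1. all sets $Z$ as above,
2. all partitions $H_1,\dots,H_k$ of the dependent vertices that are not heads in $S_0$, with empty parts allowed, such that $\prod_{v\in H_i}\delta_v\le M$ for each $i$, and
3. all compatible partitions $\pi_1,\dots,\pi_k$ of the terminals.

For each choice, we build a $k$-partite graph with parts $L_1,\dots,L_k$. The part $L_i$ contains every family $S_i$ that consists of one candidate for each head in $H_i$ and for which $B_Z(S_i)$ is a forest with $\pi(S_i)=\pi_i$. The weight of $S_i$ is its score. Families in different parts are adjacent if they have no common point outside $T$. We accept if Lemma 3.2 reports a $k$-clique of weight at least $\max(0,t-\mathrm{score}(S_0))$.

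*Correctness.* $(\Rightarrow)$ By Claim 1, the families of such a clique together with $S_0$ form an acyclic family of score at least $t$. By Lemma 2.1, the input is a yes-instance.

$(\Leftarrow)$ Let $S$ be an acyclic family of score at least $t$ with one candidate per head. In the forest $B(S)$, give weight $\log\delta_v$ to the candidate with head $v$ and weight 0 to all points. Lemma 3.1 with $w=1$ provides $Z,V_1,\dots,V_k$. Let $S_i:=S\cap V_i$, and let $H_i$ be the set of its heads. Then $\prod_{v\in H_i}\delta_v\le M$. A point that occurs in two of these families has neighbors in two sets $V_i$, so it lies in $Z$ and hence in $T$. By Claim 1, the partitions $\pi(S_i)$ are compatible. This choice is therefore enumerated, and $S_1,\dots,S_k$ form a clique of sufficient weight.

*Running time.* The three steps have $|I|^{O(r)}$, at most $k^d$, and constantly many choices, respectively. Each graph has at most $kM$ vertices. It is built in $M^2\cdot|I|^{O(1)}$ time and tested in $M^{a+1/r}\cdot|I|^{O(1)}$ time. The bound follows from the choice of $r$. ∎

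A triangle of maximum vertex weight can be found deterministically with $\nu^{\omega+o(1)}$ operations [Czumaj and Lingas, 2009]. For $k=3$, this can replace Lemma 3.2.

**Corollary 3.4.** *For every $\varepsilon>0$, Polytree Learning can be solved in $2^{O(d)}\cdot\Delta^{\kappa+\varepsilon}\cdot|I|^{O(1)}$ time, and deterministically in $3^d\cdot\Delta^{\omega/3+\varepsilon}\cdot|I|^{O(1)}$ time.*

### 3.2 A Matching Lower Bound

The converse follows from the known hardness proof.

**Proposition 3.5.** *If Polytree Learning with scores in $\{0,1\}$ can be solved in $g(d)\cdot\delta^{cd}\cdot|I|^{O(1)}$ time for some $c\ge0$, then $c\ge\kappa$.*

*Proof.* Grüttemeier et al. [2021, Theorem 4.2] transform an Independent Set instance with $\nu$ vertices and solution size $k$ in polynomial time into an equivalent instance with $d\le k$, $\delta\le\nu+1$, and scores in $\{0,1\}$. Applied to the complement graph, this solves $k$-Clique in $O(\nu^{ck+b})$ time, where $b\ge2$ does not depend on $k$. Hence, $\kappa\le c+b/k$ for all $k\ge3$. ∎

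## 4 Parameterization by the Number of Potential Parent Sets

We now turn to small values of $\delta$. Finding a best acyclic family means deleting a cheapest set of candidates that meets all cycles of $B(\mathcal E)$. This is an instance of Weighted Feedback Vertex Set, for which the following is known.

**Theorem 4.1** ([Hajiaghayi and Mittal, 2026, Section 6.7]). *For every fixed $\gamma>0$, Weighted Feedback Vertex Set on $\nu$-vertex graphs with weights of at most $\nu^{1-\gamma}$ bits can be solved deterministically in $2^{o(\nu)}$ time.*

This theorem does not help directly. Even if any two candidates share at most one point, $B(\mathcal E)$ may have $\Omega(m^2)$ points of degree three. We show that subexponential branching leaves only $O(m)$ relevant points.

### 4.1 A Subexponential Algorithm

We use a container lemma in the tradition of Kleitman and Winston [1982]. Hajiaghayi and Mittal also use a covering result for vertex sets that induce sparse subgraphs. We include a proof of the form that we need.

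**Lemma 4.2.** *For all $c,\varepsilon>0$ there is a constant $C$ with the following property. Given a graph $G$ with $m$ vertices, one can deterministically list, in $2^{\varepsilon m}\cdot m^{O(1)}$ time, vertex sets that each induce at most $Cm$ edges, such that every set $S$ inducing at most $cm$ edges is contained in a listed set.*

*Proof.* Choose $q\in(0,1)$ so small that an $m$-element set has at most $2^{\varepsilon m/2}$ subsets of size at most $3qm$. Let $\ell:=\lceil2c/q\rceil$, $\ell':=3\ell/q^2$, and $C:=\ell'+3\ell/q+c$. For all vertex sets $R,R'$ of size at most $3qm$, compute
$$U_1:=\{u : |N_G(u)\cap R|<\ell\},\qquad U_2:=\{u\in U_1 : |N_G(u)\cap U_1|\le\ell'\}.$$
List $U_2\cup R'$ if it induces at most $Cm$ edges.

Let $S$ induce at most $cm$ edges. Put each vertex of $S$ into $R$ independently with probability $q$, and let $Y:=\sum_{u\in U_1}|N_G(u)\cap S|$. The expected contribution to $Y$ of a vertex with $s$ neighbors in $S$ is
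$$s\sum_{j<\ell}\Pr[\mathrm{Bin}(s,q)=j]\le\sum_{j<\ell}\frac{j+1}{q}\Pr[\mathrm{Bin}(s+1,q)=j+1]\le\frac{\ell}{q}.$$
By Markov's inequality, some outcome has $|R|\le3qm$ and $Y\le3\ell m/q$. Fix this outcome.

Let $R'$ contain the vertices of $S$ with at least $\ell$ neighbors in $S$ or more than $\ell'$ neighbors in $U_1$. Then $|R'|\le2cm/\ell+Y/\ell'\le2qm$ and $S\subseteq U_2\cup R'$. There are at most $\ell'm$ edges inside $U_2$, at most $Y$ edges between $U_2$ and $R'$, and at most $cm$ edges inside $R'$. Hence, $U_2\cup R'$ is listed. ∎

We cannot apply the lemma to the intersection graph of the candidates, because all candidates of a solution may share one point. We first locate such points, describing each by two candidates that contain it.

**Theorem 4.3.** *For every $\varepsilon>0$, Polytree Learning can be solved deterministically in $2^{\varepsilon m}\cdot|I|^{O(1)}$ time with calls to Weighted Feedback Vertex Set on graphs with $O(m)$ vertices. All weights are at most one plus the sum of all scores.*

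*Proof.* Since $B(S)$ is a forest, every acyclic family $S$ satisfies
$$\sum_x(\deg_S(x)-1)\le|S|, \tag{1}$$
where $\deg_S(x)$ counts the candidates in $S$ that contain $x$ and the sum ranges over the points of positive degree. Choose an integer $\ell$ so large that $\mathcal E$ has at most $2^{\varepsilon m/2}$ subfamilies of size at most $2m/\ell$.

*Algorithm.* Enumerate all acyclic families $R$ with $|R|\le2m/\ell$. Let $Z_R$ be the set of points that lie in at least two candidates of $R$. By (1), $|Z_R|\le m$. Let $G_R$ be the graph on $\mathcal E$ in which two candidates are adjacent if they share a point outside $Z_R$. Apply Lemma 4.2 to $G_R$ with $c=\ell$ and $\varepsilon/2$.

For each listed family $U$, *mark* the points of $Z_R$. In addition, for every edge $\{e,e'\}$ of $G_R[U]$, mark two points of $(e\cap e')\setminus Z_R$, or its only point if there is just one. At most $(2C+1)m$ points are marked. Let $B_U$ be the subgraph of $B(U)$ induced by the marked points and the candidates of positive score. Weight each candidate by its score, and each point by one plus the sum of all scores. Compute the minimum weight $\mu_U$ of a feedback vertex set of $B_U$. Accept if $\mathrm{score}(U)-\mu_U\ge t$.

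*Correctness.* We first show that $S'\subseteq U$ is acyclic whenever $S'$ and the marked points induce a forest. Suppose that an unmarked point lies in two candidates $e,e'\in S'$. Then $\{e,e'\}$ is an edge of $G_R[U]$ for which two other common points were marked. These form a cycle with $e$ and $e'$, a contradiction. Thus, unmarked points have degree at most one in $B(S')$ and lie on no cycle.

Deleting all candidates is cheaper than deleting one point, so a minimum feedback vertex set of $B_U$ contains no point. Consequently, $\mathrm{score}(U)-\mu_U$ is the maximum score of an acyclic subfamily of $U$.

It remains to show that every acyclic family $S$ is contained in some $U$. By (1), at most $m/\ell$ points have $\deg_S(x)>\ell$. Let $R\subseteq S$ consist of two candidates through each of them. Then $R$ is enumerated and $Z_R$ contains all these points. The number of edges of $G_R[S]$ is at most
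$$\sum_{x:\ 1\le\deg_S(x)\le\ell}\binom{\deg_S(x)}2\le\frac\ell2\sum_x(\deg_S(x)-1)\le\ell m .$$
Thus, Lemma 4.2 lists a superset of $S$.

*Running time.* There are at most $2^{\varepsilon m/2}$ families $R$, and each takes $2^{\varepsilon m/2}\cdot|I|^{O(1)}$ time. ∎

**Corollary 4.4.** *For every $\varepsilon>0$, Polytree Learning with short scores can be solved deterministically in $2^{\varepsilon m}\cdot|I|^{O(1)}$ time.*

*Proof.* Apply Theorem 4.3 with $\varepsilon/2$, and pad each graph with isolated vertices so that $m\le\nu=O(m)$. For large $m$, the weights have $m^{0.99}+O(\log m)\le\nu^{0.995}$ bits. By Theorem 4.1, each call takes $2^{o(m)}$ time. ∎

### 4.2 The Exponent of Polytree Learning

We can now answer our question.

**Theorem 4.5.** *The infimum of all $c\ge0$ such that Polytree Learning with short scores can be solved in $\delta^{cd}\cdot|I|^{O(1)}$ time is $\kappa$. Every $c>\omega/3$, and in particular $c=0.751$, is achieved by a deterministic algorithm.*

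*Proof.* Scores in $\{0,1\}$ are short, so Proposition 3.5 gives the lower bound. Let $\varepsilon>0$. By Corollary 3.4, there is a constant $k$ such that the problem can be solved in $k^d\cdot\delta^{(\kappa+\varepsilon)d}\cdot|I|^{O(1)}$ time. Let $\delta_0:=k^{1/\varepsilon}$.

If $\delta\ge\delta_0$, this running time is at most $\delta^{(\kappa+2\varepsilon)d}\cdot|I|^{O(1)}$. Otherwise, $m\le\delta_0d$, and Corollary 4.4 with $\varepsilon/\delta_0$ takes $2^{\varepsilon d}\cdot|I|^{O(1)}\le\delta^{\varepsilon d}\cdot|I|^{O(1)}$ time. The same argument applies to the deterministic algorithm of Corollary 3.4. ∎

Exhaustive search can also be beaten for arbitrary scores, without Theorem 4.1. The proof is an instance of monotone local search [Fomin et al., 2019].

**Proposition 4.6.** *There is a constant $c<1$ such that Polytree Learning can be solved in $\delta^{cd}\cdot|I|^{O(1)}$ time.*

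*Proof.* For $\delta\ge3^{10}$, Corollary 3.4 gives $c=0.9$, since $\omega/3<0.8$. For each of the finitely many smaller values of $\delta$, it suffices to save a factor $2^{\Omega(d)}$.

Try every value for the number $j$ of dependent vertices without parents in a fixed optimal solution. At most $\binom dj(\delta-1)^{d-j}=\delta^d\Pr[\mathrm{Bin}(d,1/\delta)=j]$ combinations have this value. If $j\le d/(2\delta)$ or $j\ge3d/4$, this is $\delta^d2^{-\Omega(d)}$ by the Chernoff bound, and we enumerate them.

Otherwise, let $s:=\lfloor d/(40\delta)\rfloor\le j$. Give the empty parent set to $j-s$ random dependent vertices and a random nonempty potential parent set to each of the others. With probability at least
$$\frac{\binom js}{\binom d{j-s}(\delta-1)^{d-j}}=\frac{\binom{d-j+s}{s}}{\binom dj(\delta-1)^{d-j}}\ge\frac{10^s}{\delta^d},$$
the optimal solution arises by discarding $s$ of the chosen nonempty sets. A lightest feedback vertex set among those of size at most $s$ can be found in $5^s\cdot\nu^{O(1)}$ time [Chen et al., 2008]. Apply this to the incidence graph of the chosen candidates, weighted as in Theorem 4.3, and ignore answers that contain a point. A successful trial yields an optimal solution. Performing $O(\delta^d/10^s)$ trials takes $\delta^d2^{-s}\cdot|I|^{O(1)}$ time. ∎

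## 5 Dependent Vertices and Other Skeleton Constraints

Unconstrained structure learning is fixed-parameter tractable for $d$ [Grüttemeier et al., 2021]. We now determine which constraints behave like acyclicity of the skeleton. Fix a nonempty minor-closed graph class $\mathcal G$ that is closed under adding isolated vertices and does not contain all graphs. In $\mathcal G$-Learning, the solution must be a DAG whose skeleton belongs to $\mathcal G$. Again, only potential parent sets are needed, so $H$ is a vertex cover of the skeleton.

**Theorem 5.1.**

a) *If $\mathcal G$ excludes some star forest, then $\mathcal G$-Learning is fixed-parameter tractable for $d$.*

b) *Otherwise, $\mathcal G$-Learning is W[1]-hard for $d$ and cannot be solved in $g(d)\cdot\Delta^c\cdot|I|^{O(1)}$ time for any $0\le c<\kappa$.*

c) *If $\mathcal G$ has bounded treewidth, then $\mathcal G$-Learning can be solved in $g(d)\cdot\Delta^{\kappa+\varepsilon}\cdot|I|^{O(1)}$ time for every $\varepsilon>0$.*

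For example, the exponent is $\kappa$ for outerplanar skeletons and for skeletons of treewidth at most any fixed $w\ge1$. Skeletons of bounded vertex cover number fall under a). We first show that sufficiently many common parents are as good as arbitrarily many.

**Lemma 5.2.** *There is a computable $\tau=\tau(d)\ge1$ with the following property. Let $G\in\mathcal G$ have a vertex cover $H$ of size $d$, and let $C\subseteq H$ have at least $\tau$ common neighbors outside $H$. Then adding a vertex with neighborhood $C$ gives a graph in $\mathcal G$.*

*Proof.* The class $\mathcal G$ is defined by finitely many forbidden minors $F$ [Robertson and Seymour, 2004]. Let $\tau:=d+\max_F(|V(F)|+2|E(F)|)$. Suppose that the new graph contains a minor model of some $F$. Keep the vertices of the model in $H$, one vertex per branch set, and the endpoints of one edge for each edge of $F$. As $H$ is a vertex cover, a branch set with $h$ vertices in $H$ can be kept connected with at most $h$ further vertices. We obtain a model with at most $\tau$ vertices outside $H$. If it uses the new vertex, then some old common neighbor of $C$ outside $H$ is unused and can replace it. Hence, $F$ is a minor of $G$, a contradiction. ∎

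### 5.1 An FPT Algorithm

*Proof of Theorem 5.1 a).* For some $h$, the class $\mathcal G$ excludes the disjoint union of $h$ stars with $h$ leaves each. In particular, its treewidth is at most some constant $w$ [Robertson and Seymour, 1983]. Let $p:=h(h+1)$. Given $h$ vertices of degree at least $p$, we could build the excluded forest greedily. Thus, fewer than $h$ vertices of a solution have at least $p$ parents. Enumerate the set $H'$ of these vertices and their parent sets, in at most $(m+1)^h$ ways. The *type* of a nondependent vertex is its set of children in $H'$.

Next, enumerate the DAG induced on $H$, consistently with these parent sets. Also enumerate a set $Q$ of at most $dp$ *slots*, which stand for the nondependent parents of the vertices in $H\setminus H'$, and a child set $C_z\subseteq H$ for each slot $z$. Each $v\in H\setminus H'$ must lie in fewer than $p$ of these sets. There are $g(d)$ choices.

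An injective map $\varphi:Q\to N\setminus H$ such that $\varphi(z)$ has type $C_z\cap H'$ completes the network. All such maps give isomorphic networks. We test one of them for membership of its skeleton in $\mathcal G$, which takes polynomial time [Robertson and Seymour, 1995]. We discard the choice if no map exists or the test fails.

It remains to find a map of maximum score. By color coding [Alon et al., 1995], we compute $g(d)\cdot n^{O(1)}$ colorings $N\setminus H\to Q$ such that, for each injective $\varphi$, some coloring gives $\varphi(z)$ the color $z$ for all $z$. For a fixed coloring, injectivity is thus replaced by a restriction on each individual value $\varphi(z)$.

The score is a constant plus one term for each $v\in H\setminus H'$, which depends only on the slots $z$ with $v\in C_z$. The bipartite graph between these vertices and the slots has treewidth at most $w$. In a tree decomposition, replace each vertex $v$ by its slots. The resulting bags have at most $p(w+1)$ slots, and each term depends on the slots of one bag. Dynamic programming over the assignments of the bags finds the maximum in polynomial time. ∎

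### 5.2 A Lower Bound

*Proof of Theorem 5.1 b).* We reduce from $k$-Clique on a graph $G$ with $\nu$ vertices. Choose $h$ with $K_h\notin\mathcal G$, and let $H$ be a set whose size $d$ is the Ramsey number $R(h,k)$.

For a graph $J$ on $H$, let $J^*$ consist of the independent set $H$, $\tau$ pendant neighbors for each vertex of $H$, and $\tau$ common neighbors of degree two for the ends of each edge of $J$. If $J$ has no edges, then $J^*$ is a star forest and belongs to $\mathcal G$. Compute an edge-maximal $J$ with $J^*\in\mathcal G$, in time depending only on $k$. Since $J$ is a minor of $J^*$, it contains no $K_h$. Therefore, it has an independent set $\{v_1,\dots,v_k\}$.

Start with $N:=V(J^*)$. A *conflict* is a pair $\{(i,x),(j,y)\}$ with distinct $i,j\in\{1,\dots,k\}$ and with $x,y\in V(G)$ equal or nonadjacent. Add $\tau$ new vertices for each conflict. For every $x\in V(G)$, the vertex $v_i$ has a parent set of score 1 that consists of $N_{J^*}(v_i)$ and the vertices of all conflicts containing $(i,x)$. Every other $v\in H$ has the parent set $N_{J^*}(v)$ with score 1. All remaining scores are 0, and $t:=d$.

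A network of score $t$ selects one vertex $x_i\in V(G)$ for each $i$. If these vertices form a $k$-clique, then the skeleton arises from $J^*$ by adding isolated vertices and pendant neighbors of $H$. It lies in $\mathcal G$ by Lemma 5.2. Otherwise, some $\{(i,x_i),(j,x_j)\}$ is a conflict. The skeleton then contains $(J+v_iv_j)^*$, which is not in $\mathcal G$ by the maximality of $J$.

This proves W[1]-hardness. Moreover, $\Delta\le2^d(\nu+1)^k$ and $|I|\le g(k)\cdot\nu^{3}$. The bound $c\ge\kappa$ follows as in Proposition 3.5. ∎

### 5.3 A Reduction to Clique

*Proof of Theorem 5.1 c).* Let $w$ bound the treewidth of $\mathcal G$. A *pattern* consists of

- a DAG $D$ on $H$,
- a family $\mathcal A\subseteq2^H$ that contains $\emptyset$ and is closed under taking subsets, and
- a set $Q$ of slots with child sets $C_z\in2^H\setminus\mathcal A$, such that each $C\notin\mathcal A$ is contained in $C_z$ for fewer than $\tau$ slots $z$.

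The *pattern graph* is the skeleton of $D$ together with one vertex with neighborhood $C_z$ for each slot $z$ and $\tau$ vertices with neighborhood $C$ for each $C\in\mathcal A$. We enumerate the $g(d)$ patterns whose graph belongs to $\mathcal G$.

A *realization* of a pattern assigns a set $P_v\in\mathcal P(v)$ to each $v\in H$ and a vertex $\varphi(z)\in N\setminus H$ to each slot $z$ such that

1. $P_v\cap H$ is the parent set of $v$ in $D$,
2. $\varphi$ is injective, and $\varphi(z)\in P_v$ if and only if $v\in C_z$, and
3. every inclusion-minimal $C\notin\mathcal A$ satisfies $\bigl|\bigcap_{v\in C}P_v\setminus H\bigr|=|\{z\in Q : C\subseteq C_z\}|$.

**Claim 2.** *A choice of potential parent sets forms a DAG with skeleton in $\mathcal G$ if and only if it extends to a realization of an enumerated pattern.*

*Proof.* $(\Rightarrow)$ Let $D$ be the DAG induced on $H$. Let $\mathcal A$ consist of $\emptyset$ and the subsets of $H$ with at least $\tau$ common nondependent parents. Take as slots the nondependent vertices whose child set is not in $\mathcal A$. This is a pattern, and Conditions 1–3 hold. By Lemma 5.2, we may add $\tau$ vertices for each $C\in\mathcal A$ to the skeleton without leaving $\mathcal G$. The result contains the pattern graph.

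$(\Leftarrow)$ The network is a DAG by Condition 1. Let $u$ be a nondependent vertex outside $\varphi(Q)$. If its child set were not in $\mathcal A$, it would contain a minimal $C\notin\mathcal A$. By Condition 2, the slots already account for all common parents of $C$ allowed by Condition 3, a contradiction. By Lemma 5.2, we can therefore add all such vertices $u$ to the pattern graph without leaving $\mathcal G$. The result contains the skeleton. ◇

Fix a pattern, and regard $H\cup Q$ as a set of variables. Let $\Gamma$ be the graph on $H\cup Q$ whose edges are the two-element sets in $\mathcal A$ and the pairs $\{z,v\}$ with $v\in C_z$. It is a minor of the pattern graph, so its treewidth is at most $w$. Give weight $\log\delta_v$ to each $v\in H$ and weight 0 to the slots. For constants $k$ and $r$, find $Z,V_1,\dots,V_k$ as in Lemma 3.1 by brute force. Enumerate the $|I|^{O(r(w+1))}$ assignments of $Z$.

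Let $L_i$ contain the assignments of $V_i$ that satisfy all conditions whose variables lie in $V_i\cup Z$. To list $L_i$, first choose the parent sets. For a slot $z\in V_i$, the set $C_z$ lies in $V_i\cup Z$ and contains a minimal $C\notin\mathcal A$. Conditions 2 and 3 thus leave fewer than $\tau$ values for $\varphi(z)$. Hence, $L_i$ has at most $\tau^{|Q|}\Delta^{1/k+1/r}$ elements and can be listed within a polynomial factor of this bound.

Conditions 1 and 2 consist of constraints on at most two variables each. In Condition 3, a minimal $C\notin\mathcal A$ with $|C|\ge3$ has all its pairs in $\mathcal A$. It is a clique of $\Gamma$ and lies in some $V_i\cup Z$. So every constraint that has not been checked involves just two variables.

Join assignments from different lists if they satisfy all constraints between them, and weight each assignment by its score. The $k$-cliques are exactly the realizations that extend the assignment of $Z$. Lemma 3.2 decides whether one of them reaches total score $t$. If $k$-Clique can be solved in $O(\nu^a)$ time, the overall running time is $g(d)\cdot\Delta^{(a+1/r)(1/k+1/r)}\cdot|I|^{O(1)}$. Choosing $a/k$ close to $\kappa$ and then $r$ large completes the proof. ∎

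## 6 Conclusion

With few dependent variables, the global condition of being a polytree has the same exponent as a collection of pairwise conflicts. Two cases remain open. First, does Theorem 4.5 hold for scores of arbitrary length? By Theorem 4.3, a subexponential algorithm for Feedback Vertex Set with unrestricted weights would suffice. Second, does Theorem 5.1 c) extend to all proper minor-closed classes, for example to planar skeletons? Finally, the polynomial factors in our running times are large. It would be useful to know whether cutting a solution at a few points also speeds up exact solvers in practice.
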